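# How Little Is Needed to Certify a Shortlist's Ordering Loss?

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) bounds what reranking a shortlist can add to Best-of-$N$ by an explicit multiple of the standard deviation of the proxy residual. That proof estimates an expected range at each shortlist occupancy and then estimates the average of those estimates. This note shows that neither intermediate estimate is needed. The ordering gap is at most the inner product of two random vectors, one recording which two candidates are compared and one holding the centred residuals. Their mean squared lengths supply the two factors of the bound, so the theorem follows from one application of Cauchy–Schwarz. The coefficient is unchanged, every budget and width is covered, and no hypothesis is added. The same inequality gives the finite-pool certificates.

## 1 Introduction

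A proxy reward can misorder the candidates on its own shortlist. Anonymous (2026) calls the expected cost of this error the *ordering loss* and shows that it limits every second stage restricted to the shortlist. The main theorem of that paper, its Theorem 3.2, bounds the loss by the residual's standard deviation times a coefficient. The coefficient contains the square root of a product of two occupancy statistics. Can a proof reach that product directly?

It can, by treating the comparison itself as a random vector. Put $+1$ at the Best-of-$N$ pick and $-1$ at the gold-best shortlist member. This vector vanishes on draws with fewer than two members, which gives one factor. Its entries sum to zero, so centring the residuals costs nothing and removes one degree of freedom, which gives the other.

**Contributions.**

- **A one-step proof.** A single Cauchy–Schwarz inequality on the whole draw proves the certificate. The proof uses no sample range, no inequality between range and variance, no Jensen step and no fractional moment of the occupancy.
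- **One argument for three draw laws.** The inequality holds under any draw law. Evaluating its two factors gives the i.i.d. certificate and the finite-pool certificates for fixed and random shortlist sizes.

## 2 Related Work and Positioning

**The original proof.** The setting, the theorem and its coefficient are due to Anonymous (2026, Theorem 3.2 and Section D.2), whose proof is the only earlier one I know. I keep two of its elementary observations and prove both again: the gap is at most a difference of residuals, and a centred sum of squares has a known mean. The simplification concerns the steps that join them (Table 1).

**Expected ranges at a fixed sample size.** The original proof passes through the bound $\tau\sqrt{2(k-1)}$ on the expected range of $k$ i.i.d. variables with standard deviation $\tau$. Its pointwise ingredient is classical (Thomson, 1955). The bound also follows from Papadatos (2001), or from the inequality of Viakhirev et al. (2026) for maxima of independent variables. Plackett (1947) gives the smaller, optimal i.i.d. constant, and Balakrishnan et al. (2003) treat sampling without replacement. Any route through these results must prove the fixed-size bound and then average it over a random occupancy. The proof here uses none of them.

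**Centring and Cauchy–Schwarz.** The closest method is that of Arnold & Groeneveld (1979) and Papadatos (2001), who bound linear combinations of order statistics by centring and applying Cauchy–Schwarz. That device is theirs. Bounds for samples of random length have also been studied (Kaluszka et al., 2005). The observation added here is that applying the device once, to the unsorted draw with the selection as a random coefficient vector, gives exactly the shortlist certificate.

## 3 The Ordering Loss and Its Certificate

**Setup.** A draw consists of candidates $Y_1,\dots,Y_N$, with $N\ge2$. Each has a real proxy reward $\widehat R$, a real gold reward $R^\star$ and a residual $\xi:=\widehat R-R^\star$. Candidates are ranked by proxy reward, with ties settled by independent uniform keys that are regarded as part of the candidates. The *pick* $Y_j$ is the highest-ranked drawn candidate.

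**Threshold shortlist.** For a width $c\in(0,N]$, let $\mathcal T$ be the top set of this ranking that has probability exactly $c/N$ under the policy. The *members* of a draw are indexed by $I:=\{i:Y_i\in\mathcal T\}$, and $K:=|I|$ is the *occupancy*. A draw is a *hit* if $K\ge1$ and a *miss* otherwise. Since $\mathcal T$ is a top set, $j\in I$ on a hit. For i.i.d. candidates $K\sim\mathrm{Bin}(N,c/N)$, so

$$
\mathbb E K=c,\qquad Z:=\Pr[K\ge1]=1-(1-c/N)^N,\qquad b:=\Pr[K=1]=c\,(1-c/N)^{N-1}.
$$

**The ordering loss.** On a hit, let $a$ be the first index in $I$ with the largest gold reward among members, and set $G:=R^\star(Y_a)-R^\star(Y_j)\ge0$. On a miss set $G:=0$. The ordering loss is

$$
\Lambda:=\mathbb E[G\mid K\ge1]=\mathbb E[G]/Z .
$$

**Theorem 3.1** (Ordering certificate; Anonymous, 2026, Theorem 3.2)**.** *Let $Y_1,\dots,Y_N$ be i.i.d. copies of $Y$ with $\mathbb E[\xi(Y)^2\mid Y\in\mathcal T]<\infty$, and let $\tau^2:=\operatorname{Var}(\xi(Y)\mid Y\in\mathcal T)$. For all $N\ge2$ and $c\in(0,N]$,*

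$$
\Lambda\le c_c(N)\,\tau,\qquad c_c(N):=\frac{\sqrt{2\,(c-Z)(Z-b)}}{Z}. \tag{1}
$$

Section A.1 gives the complete proof. It does not use the further assumption $\mathbb E|R^\star|<\infty$ of the original statement. Section A.3 recovers the accompanying estimate $c_1(N)<0.698$.

**Reading the coefficient.** With $w$ the comparison vector of Section 1 and $x$ the vector of centred member residuals, the proof is the chain

$$
Z\Lambda\;\le\;\mathbb E\langle w,x\rangle\;\le\;\Big(\underbrace{\mathbb E\|w\|^2}_{\le\,2(Z-b)}\;\cdot\;\underbrace{\mathbb E\|x\|^2}_{=\,(c-Z)\tau^2}\Big)^{1/2}.
$$

The original argument takes a square root before averaging. It then has to move two successive expectations inside that root, first over the residuals and then over the occupancy. Here the root appears only after all averaging is done.

Table 1: **The proof removes four steps of the original argument.**

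| Step | Anonymous (2026) | Section A.1 |
|---|---|---|
| Bound the gap by a difference of residuals | used | used |
| Enlarge the difference to the sample range | used | not needed |
| Bound the range by a root sum of squares | used | not needed |
| Compute the mean centred sum of squares | used | used |
| Apply Jensen's inequality at each occupancy | used | not needed |
| Rewrite $\mathbb E[\sqrt{K-1}\mid K\ge1]$ with the indicator of $K\ge2$ | used | not needed |
| Apply Cauchy–Schwarz | to the occupancy | to the whole draw |

## 4 What Changes on a Finite Pool?

Only the evaluation of the two factors changes. Fix a pool of $M\ge N$ records together with their keys. The draw is now a uniform size-$N$ subset of the pool, and the shortlist $S_m$ consists of the $m$ highest-ranked records. Define $I$, $K$ and $G$ as before. The mean occupancy and the probabilities of at least one and exactly one member are

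$$
q_m=\frac{Nm}{M},\qquad Z_m=1-\frac{\binom{M-m}{N}}{\binom MN},\qquad b_m=\frac{m\binom{M-m}{N-1}}{\binom MN}.
$$

For $m\ge2$, let $s_m^2$ be the variance of the residuals on $S_m$ with divisor $m-1$, and put $\beta_m:=\sqrt{2(q_m-Z_m)(Z_m-b_m)}$.

**Corollary 4.1** (Finite-pool certificates)**.**

*(i) At a fixed shortlist size $m$, the ordering loss $\Lambda_m$ satisfies $\Lambda_1=0$ and $\Lambda_m\le\beta_ms_m/Z_m$ for $m\ge2$.*

*(ii) Let $m\sim\mathrm{Bin}(M,c/N)$, with probabilities $P(m)$, be independent of the draw. Then $K\sim\mathrm{Bin}(N,c/N)$ and*

$$
\Lambda\le\frac1Z\sum_{m=2}^M P(m)\,\beta_m s_m .
$$

These are the certificates in Equations (12) and (14) of Anonymous (2026), written with $s_m$ in place of the spread with divisor $m$. Section A.2 proves them.

## 5 Conclusion

The ordering certificate is the Cauchy–Schwarz inequality for a random comparison and a vector of centred residuals. The factor $Z-b$ is the chance that there are two members to compare, and $c-Z$ is the mean number of degrees of freedom left after centring. The draw law matters only in evaluating these two factors.

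## AI Use Statement

This note was written by a language model. Its proofs are given in full and have not been machine-checked.

## A Proofs

### A.1 The ordering certificate

*Proof of Theorem 3.1.* Write $\xi_i:=\xi(Y_i)$, and on a hit let $\bar\xi$ be the average of $\xi_i$ over $i\in I$. Define $w,x\in\mathbb R^N$ by

$$
w_i:=\mathbf 1\{i=j\}-\mathbf 1\{i=a\},\qquad x_i:=\xi_i-\bar\xi\qquad(i\in I),
$$

with all other coordinates zero. On a hit, $\widehat R(Y_a)\le\widehat R(Y_j)$ gives $G\le\xi_j-\xi_a=\langle w,x\rangle$. On a miss, $G$, $w$ and $x$ all vanish. By Cauchy–Schwarz for random vectors,

$$
(\mathbb E G)^2\le\mathbb E\|w\|^2\;\mathbb E\|x\|^2 . \tag{2}
$$

*First factor.* Always $\|w\|^2\le2$, and $w=0$ unless $K\ge2$. Hence $\mathbb E\|w\|^2\le2(Z-b)$.

*Second factor.* Given a nonempty $I$, the members' residuals are i.i.d. with mean $\mu:=\mathbb E[\xi(Y)\mid Y\in\mathcal T]$ and variance $\tau^2$. So $\|x\|^2=\sum_{i\in I}(\xi_i-\mu)^2-K(\bar\xi-\mu)^2$ has conditional mean $K\tau^2-\tau^2$. Hence $\mathbb E\|x\|^2=(\mathbb EK-\Pr[K\ge1])\,\tau^2=(c-Z)\tau^2$.

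Since $\mathbb EG=Z\Lambda$, substituting both factors into (2) gives (1). ∎

### A.2 Finite pools

*Proof of Corollary 4.1.* Inequality (2) and the bound $\mathbb E\|w\|^2\le2\Pr[K\ge2]$ did not use the draw law.

*Fixed size.* If $m\le1$, then $K\le1$ and $G=0$. Let $m\ge2$, so that $\mathbb E\|w\|^2\le2(Z_m-b_m)$. Given $K=k\ge1$, the members form a uniform $k$-subset of $S_m$, and

$$
\|x\|^2=\frac1k\sum_{\{i,l\}\subseteq I}(\xi_i-\xi_l)^2 .
$$

By the same identity, the squared residual differences over all unordered pairs of $S_m$ sum to $m(m-1)s_m^2$. Each pair is drawn with conditional probability $k(k-1)/(m(m-1))$, so $\|x\|^2$ has conditional mean $(k-1)s_m^2$. Thus $\mathbb E\|x\|^2=(q_m-Z_m)s_m^2$, and (2) gives $Z_m\Lambda_m\le\beta_ms_m$.

*Random size.* Put $p:=c/N$. The hypergeometric law of $K$ given $m$ and the binomial theorem give

$$
\Pr[K=k]=\sum_{m=k}^{M-N+k}\binom Mm p^m(1-p)^{M-m}\,\frac{\binom Nk\binom{M-N}{m-k}}{\binom Mm}=\binom Nk p^k(1-p)^{N-k}.
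$$

The hit probability is therefore $Z$, and $Z\Lambda=\mathbb EG=\sum_{m\ge2}P(m)Z_m\Lambda_m$. Applying part (i) to each term proves part (ii). ∎

### A.3 The coefficient at one expected candidate

This estimate concerns the coefficient alone and is not used above. Take $c=1$ and put $u:=(1-Z)/Z$. The inequalities $(1-1/N)^N\le1/e\le(1-1/N)^{N-1}$ give $u\le1/(e-1)$ and $b\ge1/e$. Hence

$$
c_1(N)^2=2u\big(1-b(1+u)\big)\le\frac{2u\,(e-1-u)}{e}\le\frac{2(e-2)}{(e-1)^2}<0.698^2 .
$$

The middle inequality holds because $u(e-1-u)$ increases on $[0,(e-1)/2]$, an interval that contains $1/(e-1)$. As $N\to\infty$, $u\to1/(e-1)$ and $b\to1/e$, so $c_1(N)\to\sqrt{2(e-2)}/(e-1)$.
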